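# Safety and optimality of scenario-based safe Bayesian optimization via counting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tokmak, Schön, and Baumann extended safe Bayesian optimization (BO) to any measurement noise that can be simulated. Their safety and optimality theorem rests on the epoch-based analysis of SafeOpt, a kernel regression bound, and convex scenario theory. We give a short, self-contained proof with the same iteration bound. It counts the iterations with a wide confidence interval and those in which the safe set can still grow, and shows that every other iteration certifies optimality. The probability claim of the theorem needs a correction. We show that it is false for the published numbers of scenarios, and we prove it when the violation budget is divided among the iterations.

## I. Introduction

Safe BO optimizes an unknown reward while keeping every experiment within unknown constraints. Its guarantees usually require sub-Gaussian noise. Tokmak, Schön, and Baumann [1] instead bound each noise value by the largest of several simulated ones, called scenarios. Their main result [1, Theorem 2] states that the resulting algorithm is safe, terminates, and finds a nearly optimal reachable parameter. Its printed proof delegates most of the work: it adapts the analyses in [2]–[4] and imports a regression bound [5], [6] and the scenario generalization theorem [7]. This note gives a proof that invokes none of these results.

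The theorem cannot be proved exactly as printed. In [1], each iteration may underestimate the noise with probability $\nu$, yet the same $\nu$ is claimed for the whole run. The probability of an unsafe experiment can in fact be arbitrarily close to one (Proposition 1). We prove all conclusions, with the original constants, on the event that the noise bounds hold. We then show that this event has the claimed probability once more scenarios are drawn. Two smaller points, concerning the initial safe set and the stopping rule, are addressed in Sec. II-B and Sec. IV-A.

**Related work.** The analyses of SafeOpt [2], [3] divide time into epochs in which the safe set is constant. They show that the candidate sets shrink within an epoch, bound the length of an epoch, and charge one epoch to each reachable parameter.

The argument closest to ours is that of Prajapat et al. [8, Theorem 1]. For a different algorithm, they count all samples with wide intervals at once, using the variance bound of Srinivas et al. [9]; see [10] for a related count. We borrow this step. Adding a second count handles the one-step expansion of SafeOpt and makes epochs unnecessary.

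Our two lemmas are known, and we include direct proofs. Lemma 1 uses Wald's construction of tolerance regions [11], [12]. Lemma 2 is the bound that [1] derives from [5], [6], and the variance decomposition in its proof also underlies [13]. A later paper [14] states safety per iteration, under a different function model.

**Contribution.** This note provides:

- **(C1)** elementary noise bounds and confidence intervals that hold for an entire run;
- **(C2)** a counting proof of safety and optimality, in which the size of the reachable set enters additively;
- **(C3)** examples showing why the published statement must be amended.

## II. Problem setting and preliminaries

We recall from [1] the problem (Sec. II-A), the sets used by SafeOpt (Sec. II-B), and the scenario bounds (Sec. II-C).

### A. Optimization problem

On a domain $\mathcal A$, let $h_0$ be the reward and $h_i$, $i\in\mathcal I_{\rm g}$, the constraints, with $\mathcal I_{\rm g}$ finite and non-empty. Put $\mathcal I=\{0\}\cup\mathcal I_{\rm g}$. A parameter $a$ is *safe* if $h_i(a)\ge0$ for all $i\in\mathcal I_{\rm g}$. A non-empty set $S_0$ of safe parameters is given. Experiment $t$ returns $y_{i,t}=h_i(a_t)+\epsilon_{i,t}$ for $i\in\mathcal I$.

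**Assumption 1.** The noise vector is $\epsilon_t=e_t(a_t,\omega_t)$, with $e_t$ measurable and $\omega_1,\omega_2,\dots$ i.i.d. We can evaluate $e_t(a_t,\cdot)$ at independent copies of $\omega_t$.

This includes heteroscedastic and heavy-tailed noise.

**Assumption 2.** Each $h_i$ lies in the reproducing kernel Hilbert space of a continuous kernel $k$ and has known norm $B_i=\|h_i\|_k$. Moreover, $k(a,a)=k_0\le1$ for all $a$.

The last condition is implicit in the kernel metric and the constants of [1]. With $d_k(a,b)=\|k(\cdot,a)-k(\cdot,b)\|_k$, the Cauchy–Schwarz inequality gives
$$|h_i(a)|\le B_i\sqrt{k_0},\qquad |h_i(a)-h_i(b)|\le B_i\,d_k(a,b).\tag{1}$$

### B. SafeOpt

Fix $\eta\in(0,1]$. Let $K_t$ be the kernel matrix of $a_1,\dots,a_t$ and $k_t(a)=[k(a_s,a)]_{s\le t}$. The posterior mean and variance are
$$\mu_{i,t}(a)=k_t(a)^\top(K_t+\eta I)^{-1}y_{i,1:t},\qquad \sigma_t^2(a)=k_0-k_t(a)^\top(K_t+\eta I)^{-1}k_t(a),$$
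and $\sigma_0^2=k_0$. With $\beta_{i,t}$ as in (5) below, the confidence bounds and their width are
$$\ell_{i,t}=\max_{1\le s\le t}(\mu_{i,s}-\beta_{i,s}\sigma_s),\qquad u_{i,t}=\min_{1\le s\le t}(\mu_{i,s}+\beta_{i,s}\sigma_s),\qquad w_{i,t}=u_{i,t}-\ell_{i,t}.$$

For a set $S$ and functions $\phi=(\phi_i)$, define
$$\Phi(S;\phi)=S\cup\{b\in\mathcal A\mid \forall i\in\mathcal I_{\rm g}\ \exists a\in S:\ \phi_i(a)\ge B_i\,d_k(a,b)\}.\tag{2}$$
This operator is monotone in both arguments. It describes both the safe sets and the reachable sets:
$$S_1=S_0,\quad S_t=\Phi(S_{t-1};\ell_t)\ \ (t\ge2),\qquad R_\delta(S)=\Phi(S;h-\delta),\quad \bar R_\delta(S_0)=\bigcup_{s\ge0}R_\delta^s(S_0).$$
The potential maximizers and expanders are
$$M_t=\{a\in S_t\mid u_{0,t}(a)\ge\max\nolimits_{S_t}\ell_{0,t}\},$$
$$G_t=\{a\in S_t\mid \exists b\notin S_t,\ i\in\mathcal I_{\rm g}:\ u_{i,t}(a)\ge B_i\,d_k(a,b)\}.$$

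The union with $S$ in (2) keeps the initial parameters in the safe set. Reference [3] achieves this by starting the lower constraint bounds at zero on $S_0$, and our proof also applies to that convention. The formulas in [1] omit both devices, but one is needed, since $S_2$ may otherwise be empty.

### C. Scenario approach

At iteration $t$, draw $m_t$ independent copies $\omega_t^{(j)}$ of $\omega_t$ and set $\bar\epsilon_{i,t}=\max_j|e_{i,t}(a_t,\omega_t^{(j)})|$. Here $m_t$ is the least positive integer with
$$\sum_{s=0}^{|\mathcal I|-1}\binom{m_t}{s}\nu_t^s(1-\nu_t)^{m_t-s}\le\kappa_t.\tag{3}$$
Given $\nu,\kappa\in(0,1)$, we consider the published schedule (P) and a summable schedule (S):
$$\text{(P)}\quad \nu_t=\nu,\ \ \kappa_t=\frac{6\kappa}{\pi^2t^2};\qquad\qquad \text{(S)}\quad \nu_t=\frac{3\nu}{\pi^2t^2},\ \ \kappa_t=\kappa\nu_t.$$

Let $\tilde{\mathbb P}$ be the law of all scenario draws, $\mathbb P$ the law of $(\omega_t)_{t\ge1}$, and $\Pr$ their product. An event $F$ holds *with probability $1-\nu$ and confidence $1-\kappa$* if $\tilde{\mathbb P}\big[\mathbb P[F]\ge1-\nu\big]\ge1-\kappa$.

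## III. Bounding general noise

Randomness enters the analysis only through the events
$$E_T=\{|\epsilon_{i,t}|\le\bar\epsilon_{i,t}\ \text{for all } i\in\mathcal I,\ t\le T\},\qquad E_\infty=\bigcap_T E_T.$$
We bound their probability (Sec. III-A) and show that they make the confidence intervals valid (Sec. III-B).

### A. Simultaneous scenario bounds

**Lemma 1 (Coverage of a box).** Let $X,X^{(1)},\dots,X^{(m)}$ be i.i.d. in $\mathbb R^q$, with $m\ge q$. Let $V$ be the probability, given the $X^{(j)}$, that $X_i>\max_jX_i^{(j)}$ for some $i$. Then, for $v\in(0,1)$,
$$\Pr[V>v]\le\sum_{s=0}^{q-1}\binom ms v^s(1-v)^{m-s}.$$

*Proof.* We may assume that the marginal distribution functions $F_i$ are continuous. Otherwise, replace each coordinate $X_i$ by a uniform draw $U_i$ from $[F_i(X_i-),F_i(X_i)]$. Then $U_i$ is uniform on $[0,1]$ and $X_i=F_i^{-1}(U_i)$ almost surely, so $V$ can only increase.

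Let $Z_{q,m}$ be the $q$-th largest of $m$ independent uniform variables, with $Z_{0,m}=1$. We show by induction from $q=0$ that $1-V$ stochastically dominates $Z_{q,m}$.

Let $x=\max_jX_1^{(j)}$. The mass $F_1(x)$ of $\{X_1\le x\}$ is distributed as $Z_{1,m}$. Given $x$, the other $m-1$ samples are i.i.d. from the law conditioned on $X_1\le x$. By induction, the conditional mass of their box in the remaining coordinates dominates $Z_{q-1,m-1}$. Thus $1-V$ dominates a product of independent copies of $Z_{1,m}$ and $Z_{q-1,m-1}$. This product is distributed as $Z_{q,m}$, because the uniform variables other than the largest are conditionally uniform below it.

Finally, $Z_{q,m}<1-v$ means that fewer than $q$ of the $m$ variables lie in $[1-v,1]$. ∎

Let $V_t$ be the probability, over $\omega_t$ alone, that $|\epsilon_{i,t}|>\bar\epsilon_{i,t}$ for some $i$. The draws of earlier iterations determine $a_t$. Conditioning on them, Lemma 1 and (3) give
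$$\Pr[V_t>\nu_t]\le\kappa_t.\tag{4}$$

**Theorem 1 (Noise bound for the whole run).** Under Assumption 1 and schedule (S), $E_\infty$ holds with probability $1-\nu$ and confidence $1-\kappa$.

*Proof.* Fix the scenario draws. The union bound and $V_t\le\nu_t+\mathbf 1\{V_t>\nu_t\}$ give
$$\mathbb P[E_\infty^c]\le\sum_t\mathbb E_{\mathbb P}[V_t]\le\frac\nu2+\sum_t\mathbb P[V_t>\nu_t].$$
By (4), the last sum has $\tilde{\mathbb P}$-mean at most $\sum_t\kappa_t=\kappa\nu/2$. By Markov's inequality, it exceeds $\nu/2$ with $\tilde{\mathbb P}$-probability at most $\kappa$. ∎

### B. Confidence intervals

With $\lambda_t=\lambda_{\max}(K_t)$, the parameter in [1, Eq. (7)] is
$$\beta_{i,t}=B_i+\sqrt{\frac{\lambda_t}{\eta(\lambda_t+\eta)}}\;\|\bar\epsilon_{i,1:t}\|_2.\tag{5}$$
It is non-decreasing in $t$, since $K_t$ is a principal submatrix of $K_{t+1}$. Put $\bar\beta_t=\max_i\beta_{i,t}$.

**Lemma 2 (Valid intervals).** Under Assumption 2, on $E_T$ we have $\ell_{i,t}\le h_i\le u_{i,t}$ for all $i\in\mathcal I$ and $t\le T$.

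*Proof.* Fix $t\le T$ and $a\in\mathcal A$, and set
$$\alpha=(K_t+\eta I)^{-1}k_t(a),\qquad g=\sum_{s\le t}\alpha_sk(\cdot,a_s),\qquad r=k(\cdot,a)-g.$$
Then $r(a_s)=\eta\alpha_s$, so $\langle r,g\rangle_k=\eta\|\alpha\|_2^2$ and
$$\sigma_t^2(a)=r(a)=\langle r,r+g\rangle_k=\|r\|_k^2+\eta\|\alpha\|_2^2.$$
Since $\|g\|_k^2\le\lambda_t\|\alpha\|_2^2$, Cauchy–Schwarz applied to $\langle r,g\rangle_k$ gives $\eta^2\|\alpha\|_2^2\le\lambda_t\|r\|_k^2$. Hence
$$\|r\|_k\le\sigma_t(a),\qquad \eta(\lambda_t+\eta)\|\alpha\|_2^2\le\lambda_t\sigma_t^2(a).$$
On $E_T$, it follows that
$$|h_i(a)-\mu_{i,t}(a)|=|\langle h_i,r\rangle_k-\alpha^\top\epsilon_{i,1:t}|\le\beta_{i,t}\sigma_t(a).\qquad∎$$

Together, Theorem 1 and Lemma 2 give (C1).

## IV. Safe BO via counting

We restate the algorithm (Sec. IV-A) and then prove the main theorem (Sec. IV-B).

### A. Algorithm

> **Algorithm 1** (the loop of [1, Algorithm 2]). Choose $a_1\in S_0$. For $t=1,2,\dots$:
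> 1. Evaluate $a_t$ and compute $\bar\epsilon_t$.
> 2. Update $\ell_t$, $u_t$, $S_t$, $M_t$, and $G_t$.
> 3. Choose $a_{t+1}\in\arg\max_{a\in M_t\cup G_t}\max_{i\in\mathcal I}w_{i,t}(a)$.
> 4. Record $a_t^\star\in\arg\max_{a\in S_t}\ell_{0,t}(a)$.

As in [1], the maxima are taken to be attained. Ties are broken by a fixed measurable rule. If $M_t\cup G_t=\emptyset$, which valid intervals exclude, put $a_{t+1}=a_1$.

Given $\delta>0$, we call iteration $t$

- *narrow* if $\max_iw_{i,t}(a_{t+1})<\delta$, so that all widths on $M_t\cup G_t$ are below $\delta$;
- *closed* if $\Phi(S_t;\ell_t)=S_t$.

In the degenerate case $\max_iB_i\sqrt{k_0}<\delta$, every iteration counts as closed. The algorithm can check both properties.

The stopping test of [1] is narrowness. Its theorem, however, asserts optimality at iteration $t^\star$, so we let the loop continue to $t^\star$. To return an optimal parameter earlier, one should stop at an iteration that is both narrow and closed. Narrowness alone does not suffice (Sec. V-B).

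### B. Safety and optimality

The maximum information gain $\gamma_t$ is the supremum of $\frac12\log\det(I+K_t/\eta)$ over all sequences of $t$ inputs. Computing it on $\mathcal A\times\mathcal I$ as in [3], or with $\eta^2$ in place of $\eta$, can only increase it. The theorem therefore covers those conventions too.

**Theorem 2 (Safety and optimality).** Let Assumptions 1 and 2 hold, $\nu,\kappa,\delta\in(0,1)$, and $\eta\in(0,1]$. Let $t^\star$ be a positive integer, possibly depending on the run, with
$$t^\star\ge\frac{8\bar\beta_{t^\star}^2\,\gamma_{|\mathcal I|t^\star}\,(|\bar R_0(S_0)|+1)}{\log(1+\eta^{-2})\,\delta^2}.\tag{6}$$
For either schedule, the following hold on $E_{t^\star}$.

- *Termination:* some iteration $\tau\le t^\star$ is narrow and closed.
- *Safety:* $h_i(a_t)\ge0$ for all $i\in\mathcal I_{\rm g}$ and $t\le t^\star$.
- *$\delta$-reachable optimality:* $\ell_{0,t}(a_t^\star)\ge\max_{a\in\bar R_\delta(S_0)}h_0(a)-\delta$ for $t=t^\star$, and already for every such $t=\tau$.

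Under schedule (S), these statements hold simultaneously with probability $1-\nu$ and confidence $1-\kappa$.

*Proof.* The last sentence follows from the rest by Theorem 1. Write $T=t^\star$ and $N=|\bar R_0(S_0)|$, and work on $E_T$. By Lemma 2, $\ell_t\le h\le u_t$ for $t\le T$.

*Step 1: The run is safe, and at most $N-1$ iterations $t\le T$ are not closed.* Since $\ell_t\le h$, monotonicity of $\Phi$ gives inductively
$$S_t\subseteq\Phi(S_t;\ell_t)\subseteq R_0^t(S_0)\subseteq\bar R_0(S_0)\qquad(t\le T).$$
By (1), $R_0$ adds only safe parameters. As $a_1\in S_0$ and $a_{t+1}\in S_t$, safety follows.

The sets $\Phi(S_t;\ell_t)\setminus S_t$ lie in $\bar R_0(S_0)\setminus S_0$. They are pairwise disjoint, because $\ell_t\le\ell_{t+1}$ places each in $S_{t+1}\setminus S_t$. So at most $N-1$ of them are non-empty.

*Step 2: Few iterations $t\le T$ are not narrow.* By the Schur complement formula,
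$$\det(I+K_T/\eta)=\prod_{t=0}^{T-1}\big(1+\sigma_t^2(a_{t+1})/\eta\big).$$
By concavity, $x\log(1+1/\eta)\le\log(1+x/\eta)$ on $[0,1]$. Using also $\sigma_T^2\le k_0=\sigma_0^2$, we get
$$\sum_{t=1}^T\sigma_t^2(a_{t+1})\le\sum_{t=0}^{T-1}\sigma_t^2(a_{t+1})\le\Gamma:=\frac{2\gamma_T}{\log(1+1/\eta)}.$$
The middle sum also shows that $k_0\le\Gamma$. If $t\le T$ is not narrow, then $\delta\le2\bar\beta_T\sigma_t(a_{t+1})$. The number of such $t$ is therefore at most
$$Y:=4\bar\beta_T^2\,\Gamma/\delta^2.$$

*Step 3: Some iteration is narrow and closed.* Since $\log(1+\eta^{-2})<2\log(1+1/\eta)$ and $\gamma_{|\mathcal I|T}\ge\gamma_T$, condition (6) gives
$$T>\tfrac12Y(N+1)=Y+\tfrac12Y(N-1).$$
In the degenerate case, all iterations are closed and $T>Y$ suffices. Otherwise $Y\ge4\bar\beta_T^2k_0/\delta^2\ge4$, so $T>Y+N-1$. Steps 1 and 2 then leave an iteration that is narrow and closed.

*Step 4: Such an iteration $\tau$ is optimal.* Suppose that $b\in R_\delta(S_\tau)\setminus S_\tau$. For each $i\in\mathcal I_{\rm g}$, some $a\in S_\tau$ satisfies $h_i(a)-\delta\ge B_id_k(a,b)$. By (1), this excludes the degenerate case. Since $u_{i,\tau}\ge h_i$, it also puts $a$ in $G_\tau$. Narrowness then gives
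$$\ell_{i,\tau}(a)>u_{i,\tau}(a)-\delta\ge B_i\,d_k(a,b).$$
Thus $b\in\Phi(S_\tau;\ell_\tau)=S_\tau$, a contradiction. Hence $R_\delta(S_\tau)=S_\tau$, and $\bar R_\delta(S_0)\subseteq S_\tau$ by monotonicity.

Now take any $a\in S_\tau$. If $a\notin M_\tau$, then $h_0(a)\le u_{0,\tau}(a)<\ell_{0,\tau}(a_\tau^\star)$. If $a\in M_\tau$, then
$$h_0(a)\le u_{0,\tau}(a)<\ell_{0,\tau}(a)+\delta\le\ell_{0,\tau}(a_\tau^\star)+\delta.$$
This proves optimality at $\tau$. It persists to $T$, because $S_t$ and $\ell_{0,t}$ are non-decreasing. ∎

The same proof shows that (6) can be replaced by the additive condition announced in (C2):
$$t^\star\ge\frac{8\bar\beta_{t^\star}^2\gamma_{t^\star}}{\log(1+1/\eta)\,\delta^2}+|\bar R_0(S_0)|.$$
Like [1], we do not claim that a finite $t^\star$ always exists. Safety does not require one, since Step 1 applies on every $E_T$.

**Remark 1 (The two schedules).** Under (P), summing (4) gives $\Pr[\forall t:V_t\le\nu]\ge1-\kappa$. This is the per-iteration bound of [1, Theorem 1]. If the noise does not depend on the input, it yields $\mathbb P[E_T]=\prod_{t\le T}(1-V_t)\ge(1-\nu)^T$ for all $T$, with confidence $1-\kappa$. Schedule (S) uses $O(t^2\log t)$ scenarios at iteration $t$ instead of $O(\log t)$, which can also increase $\bar\beta_t$.

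## V. Counterexamples

The following examples establish (C3) and are not used in the proof above. Both use $k(a,b)=\max\{0,1-|a-b|\}$ and one constraint $h_1$.

### A. The published schedule

The guarantee printed in [1] would imply $\Pr[\text{safety}]\ge(1-\nu)(1-\kappa)$. No positive lower bound holds.

**Proposition 1 (Failure under schedule (P)).** Fix $\nu,\kappa,\delta,p\in(0,1)$ and use schedule (P). There is an instance with a finite domain, bounded i.i.d. noise, and a deterministic $t^\star$ satisfying (6), with the following property. With $\Pr$-probability above $p$, an unsafe parameter is evaluated by time $t^\star$, before any iteration has been narrow.

*Proof.* Let $\mathcal A=\{1,\dots,n+1\}$, $S_0=\{1,\dots,n\}$ with $n\ge2$, $a_1=1$, and $\eta=1$. Break ties by the smallest parameter. Put
$$h_0=k(\cdot,1),\qquad h_1=-c\,k(\cdot,n+1),\qquad 0<c\le\rho,$$
so that only $n+1$ is unsafe. The reward is noise-free, and the constraint noise lies in $[0,\rho]$.

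On a finite domain, $\gamma_t=O(\log t)$. Given $n$, we can therefore choose $t^\star>n$ satisfying (6) with $\bar\beta_{t^\star}=1$, and then choose $\rho<1/(1+\sqrt{t^\star})$. This ensures $\beta_{1,t}<1=\beta_{0,t}$ for all $t\le t^\star$.

An unvisited point of $S_t$ has reward interval $[-1,1]$ and lies in $M_t$. All other widths are below $2$. Hence $a_t=t$ for $t\le n$. If $n+1\in S_n$, then also $a_{n+1}=n+1$, and no iteration up to $n$ is narrow.

Suppose that
$$\epsilon_{1,t}\ge\|\bar\epsilon_{1,1:t}\|_2+5c\quad\text{for some }t\le n.\tag{7}$$
Since $K_t=I$, we obtain
$$\ell_{1,n}(t)\ge\tfrac12\big(\epsilon_{1,t}-\|\bar\epsilon_{1,1:t}\|_2\big)-c/\sqrt2>\sqrt2\,c=B_1d_k(t,n+1),$$
so $n+1\in S_n$. It remains to make (7) likely.

Let the constraint noise be $\rho e^{-LU}$, with $U$ uniform on $[0,1]$, and let $c=\rho e^{-L}$. List all draws of $U$ by iteration, with the scenarios first within each iteration. The draw for experiment $t$ then has position $N_t=\sum_{s\le t}(m_s+1)$. Let $A_t$ be the event that this draw is smaller than all earlier ones.

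In an i.i.d. continuous sequence, the events that term $j$ is a record are independent and have probabilities $1/j$ [15]. Under (P), $N_t=O(t\log t)$, so $\sum_t1/N_t=\infty$. We can thus fix $n$ with $\Pr[\bigcup_{t\le n}A_t]>p$.

On $A_t$, both $\|\bar\epsilon_{1,1:t}\|_2/\epsilon_{1,t}$ and $c/\epsilon_{1,t}$ tend to zero almost surely as $L\to\infty$. So (7) has probability above $p$ for large $L$. ∎

**Remark 2 (Summability is necessary).** In the same instance, take any schedule and the heteroscedastic noise $\theta(L^{3^a}+U)$ at $a$, where $L\ge1$, $\theta=\rho/(L^{3^{n+1}}+1)$, and $c=\theta/L$. As $L\to\infty$,
$$\big(\epsilon_{1,t}-\|\bar\epsilon_{1,1:t}\|_2-5c\big)/\theta\ \longrightarrow\ U_t-\max_jU_t^{(j)}.$$
These limits are independent and positive with probabilities $1/(m_t+1)$. A guarantee for all noise models therefore requires $\sum_t1/m_t<\infty$.

In Proposition 1, a lower bound may overtake an upper bound. Here, all constraint intervals up to iteration $n$ contain $\theta/2$, so the failure does not depend on how empty intervals are treated.

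### B. Stopping at the first narrow iteration

Take $\mathcal A=\{0,\frac18\}$, $S_0=\{0\}$, $h_0=k(\cdot,\frac18)$, $h_1=k(\cdot,0)$, no noise, $\delta=0.1$, and $\eta=10^{-3}$. Since $d_k(0,\frac18)=\frac12\le h_1(0)-\delta$, the parameter $\frac18$ is $\delta$-reachable, and its reward is $1$.

At $t=1$, the widths on $S_1=\{0\}$ equal $2\sqrt{\eta/(1+\eta)}<\delta$. Stopping here returns the parameter $0$, whose reward is $\frac78<1-\delta$. This iteration is narrow but not closed.

## VI. Conclusions

We proved the safety and optimality conclusions of [1], with the original iteration bound, from two elementary lemmas (C1) and a count of two kinds of iterations (C2). The claimed probability holds for a summable scenario schedule and fails for the published one (C3). Which noise models admit a finite $t^\star$ is not settled here.
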